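\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\bm{1}}

\title{Fair Diversity Maximization at Two Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Fair Diversity Maximization, the points of a metric space are divided into $m$ groups, and one must choose exactly $k_i$ points from group $i$ so that all chosen points are far apart. The recent local search of Ansari et al.\ maintains two separations, $\alpha$ between groups and $\beta\ge\alpha$ within a group, but ties both to a single optimum. We ask whether they can be treated as independent targets. If some fair set attains both, can we find one that nearly attains both, even when $\beta$ is far larger than $\alpha$?

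We show that we can. We give a deterministic polynomial-time algorithm that meets all quotas exactly and loses only an absolute constant factor, $168$, in both separations. The number of groups is arbitrary, and each group may have its own threshold $\beta_i\ge\alpha$. The guarantees of earlier algorithms degrade linearly with $\beta/\alpha$. For two groups we obtain the factor $2+2\alpha/\beta$, which approaches the optimal value $2$ as the scales move apart. The order of the scales matters: for $\alpha\ge\beta$, every factor below $2\alpha/\beta$ is NP-hard to achieve. The approximability of the problem is therefore $\Theta(\max\{1,\alpha/\beta\})$.
\end{abstract}

% ----------------------------- Introduction --------------------------

\section{Introduction}

Choosing a few mutually distant points is a standard way to summarize a large dataset. When the data come in groups, the summary is often required to contain a given number of points from each group. Fair Diversity Maximization, introduced by Moumoulidou et al.~\cite{MMM21}, combines these demands: among the sets with exactly $k_i$ points from each group $i$, it seeks one whose smallest pairwise distance is as large as possible.

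A single unavoidable close pair determines this objective. If two small groups can only be represented by nearby points, the optimum is tiny, and an optimal solution may represent every other group by near-duplicates. Yet a summary is often read one group at a time, as with the recommendations within a genre or the training examples of a class. One would like each group to be well spread in its own right, while points of different groups only need to avoid being redundant.

This distinction appears inside the recent algorithm of Ansari et al.~\cite{AABMZ26}, which gives a $4$-approximation for constant $m$ and a $2$-approximation for $m=2$. Their local search first spreads out every group separately. It then repairs pairs at distance less than $\alpha$, while keeping points of the same group at distance at least $\beta\ge\alpha$. There the two scales are a tool of the analysis. Both are fixed fractions of the one-scale optimum $\OPT$, so only a separation of $\OPT/2$ within the groups is guaranteed to survive the repairs.

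In this paper we make the two scales part of the input. \emph{Suppose that some fair set has separation $\alpha$ between groups and $\beta$ within groups. Can one find a fair set that is within a constant factor of both?} To our knowledge, this question has not been considered before.

\subsection{Our Contributions}

Call a set \emph{$(\alpha,\beta)$-separated}, where $\beta=(\beta_1,\dots,\beta_m)$, if its points from different groups are at distance at least $\alpha$ and its points from group $i$ are at distance at least $\beta_i$. Our main result answers the question affirmatively.

\begin{theorem}\label{thm:main}
Let $\beta_1,\dots,\beta_m\ge\alpha>0$, and suppose that a fair $(\alpha,\beta)$-separated set exists. A fair $(\alpha/168,\beta/168)$-separated set $S$ can be found in deterministic polynomial time, with $m$ part of the input. If the points have weights, $S$ can be chosen at least as heavy as every fair $(\alpha,\beta)$-separated set.
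\end{theorem}

The smallest distance within a group is never below the smallest distance overall. By trying all pairs of distances as thresholds, we thus approximate the entire Pareto frontier of these two objectives. The proof also allows the within-group and overall separations to be measured in two unrelated metrics.

From now on, a scalar $\beta$ means that all $\beta_i$ equal $\beta$. For two groups the loss is much smaller.

\begin{theorem}\label{thm:two}
Let $m=2$ and $\beta\ge\alpha$, and suppose that a fair $(\alpha,\beta)$-separated set exists. For all $a,b>0$ with $a\le\alpha$ and $a+b\le\beta/2$, a fair $(a,b)$-separated set can be found in polynomial time. In particular, there is a $(2+2\alpha/\beta)$-approximation.
\end{theorem}

For example, when $\beta\ge4\alpha$ one can keep the between-group separation without any loss and still achieve $\beta/4$ within groups. Finally, Theorem~\ref{thm:main} needs both of its assumptions on the between-group threshold: it must be the smaller scale, and it must be the same for all pairs of groups.

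\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, the following hold when $m$ is part of the input.
\begin{enumerate}
\item[(i)] For any fixed rational $\alpha,\beta>0$, no polynomial-time algorithm achieves a factor smaller than $2\max\{1,\alpha/\beta\}$.
\item[(ii)] If each pair of groups may have its own threshold $\alpha_{ij}$, no polynomial-time algorithm achieves a constant factor, even when all quotas are $1$.
\end{enumerate}
\end{theorem}

Applying Theorem~\ref{thm:main} with $\min\{\alpha,\beta\}$ in place of $\alpha$ gives the factor $168\max\{1,\alpha/\beta\}$. Hence (i) is tight up to an absolute constant for every ratio of the scales. Table~\ref{tab:summary} summarizes the bounds.

\begin{table}[t]
\centering
\caption{Approximation factors for the two-scale problem. The entries for earlier work are the guarantees that the one-scale algorithms give when run at scale $\alpha$.}
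\label{tab:summary}
\vspace{0.8em}
\begin{tabular}{llll}
\toprule
\bf Scales & \bf Groups & \bf Factor & \bf Reference\\
\midrule
$\alpha\le\beta$ & any $m$ & $(m+1)\beta/\alpha$ & \cite{AMMM22}\\
 & $m=O(1)$ & $\max\{4,\,2\beta/\alpha\}$ & \cite{AABMZ26}\\
 & any $m$ & $168$ & This work\\
\midrule
$\alpha\le\beta$ & $m=2$ & $2\beta/\alpha$ & \cite{AABMZ26}\\
 & $m=2$ & $2+2\alpha/\beta$ & This work\\
\midrule
$\alpha\ge\beta$ & any $m$ & $168\,\alpha/\beta$; NP-hard below $2\alpha/\beta$ & This work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Why short repairs are not enough.}
With one scale, a selected point is close to at most one optimal point. This is what leads to the repairs of bounded size in~\cite{AABMZ26,MNS26}. With two scales, a point can block one optimal point of its own group and a second one of another group. Conflicts can then propagate along long alternating paths, as in bipartite matching.

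For an example on the line, let $m\ge2$ and assign the intervals $[0,1],[1,2],\dots,[L-1,L]$ cyclically to $m$ groups. Each group has a point at both ends of each of its intervals, and its quota is its number of intervals. One further group consists of a point at $0$. The right ends, together with this point, are $(1,m)$-separated. The left ends, together with this point, form a fair set with just one violating pair. A $c$-approximation with $c<m$ takes exactly one end of each interval and no two coincident points, so it takes all the right ends. Repairing one violation thus replaces all points but one.

\paragraph{A halving framework.}
We express the two requirements as separation in two metrics, and round a linear program that gives every large ball in either metric mass at most $1$. We maintain a multiset that fills every quota $T$ times and has at most $T$ elements near any one of its elements, and we repeatedly halve $T$. A simple pairing argument performs a halving exactly, in both metrics at once, at an additive cost in the radius. We can afford this only a constant number of times, so $T$ must first be brought down to a constant by other means.

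\paragraph{Reaching constant multiplicity.}
Balls of mass above $1/2$ merge into disjoint zones. The zones of the two metrics and the quotas fit into a single flow network, where their constraints can be kept exactly. The other balls have room for error, and each of them consists of arcs at only two nodes of the network. We show that a circulation can be halved with error $O(\sqrt{T\log T})$ on all such arc sets, regardless of the size of the network. The relative errors form a convergent series, which lets us reach $T=2^{15}$.

The proof of this halving step adapts the spectral potential method of Guo, Fang, and Lu~\cite{GFL26}. The additional point is that the method can respect flow conservation, although conservation may remove almost all degrees of freedom. Errors need to be controlled only at nodes of large degree, and those nodes supply enough cycles to do so.

\subsection{Related Work}

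Without groups, the greedy algorithm is a $2$-approximation, and a smaller factor is NP-hard~\cite{RRT94}. For the one-scale fair problem, Moumoulidou et al.~\cite{MMM21} obtained the factor $3m-1$. Addanki et al.~\cite{AMMM22} improved it to $m+1$ and introduced the ball linear program whose two-metric version we use. Adriaens and Tatti~\cite{AT25} obtained $O(m/\sqrt{\log m})$ when $k=\sum_i k_i$ is at most $m$.

Besides~\cite{AABMZ26}, two recent papers achieve constant factors with exact quotas. Mahabadi, Narayanan, and Sivashankar~\cite{MNS26} give a $6$-approximation in time $2^{O(m2^m)}\mathrm{poly}(n)$. Mestre, Trinh, and Wirth~\cite{MTW26} show that the ball program has integrality gap exactly $4$, and round it in time $2^{O(k)}\mathrm{poly}(n)$. All of these results concern a single scale. The case $\alpha=\beta$ of Theorem~\ref{thm:main} avoids their superpolynomial dependence on $m$ or $k$, but our constant is much larger and is not tuned for that case.

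Rounding one binary digit at a time is classical in discrepancy theory~\cite{LSV86}, and Doerr~\cite{Doe07} studied it under hard constraints. Dependent rounding~\cite{GKPS06} preserves the degrees in a bipartite graph and gives concentration on the edges at any one node. Used here with a union bound, it would lead to a factor that grows with $n$. Discrepancy under matroid constraints is studied in~\cite{BLRT26}.

The idea of controlling all rows through the spectrum of a weighted Gram matrix, and of moving in directions of negative curvature, is due to~\cite{GFL26}; see also Bansal~\cite{Ban26} and Akbas and Sra~\cite{AS26}. Anand and Chen~\cite{AC26} use a resolvent in place of the top eigenvalue, as we do. Quadratic corrections to the rows appear in~\cite{BLV22}. We prove the version that we need in full.

% ----------------------------- Preliminaries --------------------------

\section{Preliminaries}\label{sec:prelim}

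Let $(X,d)$ be a metric space of $n$ points, partitioned into groups $X_1,\dots,X_m$ with positive integer quotas $k_1,\dots,k_m$. We write $S_i=S\cap X_i$, and call $S$ \emph{fair} if $|S_i|=k_i$ for all $i$. The smallest distance between distinct points of $S$ is $\div(S)$. For a vector $y$ and a set $A$ of its coordinates, $y(A)=\sum_{p\in A}y_p$. All input numbers are rational.

\begin{problem}[Two-Scale Fair Diversity Maximization]
We are given thresholds $\alpha$ and $\beta=(\beta_1,\dots,\beta_m)$ for which a fair $(\alpha,\beta)$-separated set exists. A \emph{$c$-approximation} returns a fair $(\alpha/c,\beta/c)$-separated set.
\end{problem}

A \emph{circulation} in a directed multigraph assigns real values, possibly negative, to the arcs so that inflow equals outflow at every node. The following fact is standard.

\begin{lemma}\label{lem:flow}
Given a rational circulation $f$ and arc weights $w$, one can find in polynomial time a circulation $\hat f$ with $\hat f_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$ for every arc $e$ and $w\cdot\hat f\ge w\cdot f$.
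\end{lemma}

\begin{proof}
No node is incident to exactly one nonintegral arc. So if there are nonintegral arcs, they contain a cycle of the underlying undirected graph. Push flow around it, in a direction that does not lower the weight, until an arc becomes integral. Repeat.
\end{proof}

\begin{definition}[Selection Network]\label{def:network}
Let each of $\mathcal Z_1$ and $\mathcal Z_2$ be a family of pairwise disjoint subsets of $X$, where every set of $\mathcal Z_1$ lies within a group. Their \emph{selection network} has a source, a sink, and a separate node for each group, each set of $\mathcal Z_1$, and each set of $\mathcal Z_2$. Its arcs are as follows.
\begin{itemize}
\item There are arcs from the source to each group, from each group to the sets of $\mathcal Z_1$ inside it, from each set of $\mathcal Z_2$ to the sink, and from the sink to the source.
\item Each point $p$ is an arc. Its tail is the set of $\mathcal Z_1$ containing $p$, or the group of $p$ if there is no such set. Its head is the set of $\mathcal Z_2$ containing $p$, or the sink if there is no such set.
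\end{itemize}
\end{definition}

Every vector $y\in\mathbb R^X$ extends uniquely to a circulation in this network, in which the other arcs carry the sums $y(X_i)$, $y(Z)$ for $Z\in\mathcal Z_1\cup\mathcal Z_2$, and $y(X)$. We identify $y$ with this circulation, and give weight zero to the arcs that are not points.

% ----------------------------- Framework --------------------------

\section{Halving Framework}\label{sec:framework}

Let $d_1$ and $d_2$ be metrics on $X$, where we allow the value $\infty$ and require $d_1(p,q)=\infty$ for points in different groups. Write $B_j(p,r)=\{q\in X: d_j(p,q)<r\}$. We round the following relaxation:
\begin{equation}\label{eq:lp}
x\ge0,\qquad x(X_i)=k_i\quad(i\in[m]),\qquad x(B_j(p,84))\le1\quad(p\in X,\ j\in\{1,2\}).
\end{equation}

\begin{theorem}\label{thm:round}
Given a rational solution $x$ of~\eqref{eq:lp} and weights $w\in\mathbb Q^X$, one can find in deterministic polynomial time a fair set $S$ with $w(S)\ge w\cdot x$ whose points are pairwise at distance at least $1$ in both $d_1$ and $d_2$.
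\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:round}]
Let $d_1=168\,d/\beta_i$ within each $X_i$, and let $d_2=168\,d/\alpha$ on all of $X$. Since $\beta_i\ge\alpha$, the points of a fair $(\alpha,\beta)$-separated set are at distance at least $168$ in both metrics. Its indicator vector therefore satisfies~\eqref{eq:lp}. Maximize $w\cdot x$ subject to~\eqref{eq:lp}, and apply Theorem~\ref{thm:round}.
\end{proof}

The rounding passes through the following multisets.

\begin{definition}[$T$-Solution]
A \emph{$T$-solution} is a vector $y\in\mathbb Z_{\ge0}^X$ with $y(X_i)=Tk_i$ for all $i$ and $w\cdot y\ge T\,w\cdot x$. We view it as a multiset with $y_p$ copies of each point $p$. Let $G_j(y)$ be the graph on these copies in which two copies are adjacent if their $d_j$-distance is less than $1$. The $T$-solution has \emph{reach} $r$ if, in each of $G_1(y)$ and $G_2(y)$, every copy has at most $T$ copies within $r$ hops, counting itself.
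\end{definition}

Copies of the same point are adjacent, so a $1$-solution of reach $1$ is exactly a set as required by Theorem~\ref{thm:round}. Algorithm~\ref{alg:main} obtains one from two ingredients. The first is proved in Section~\ref{sec:general}.

\begin{algorithm}[t]
\caption{\sc Halving Framework}\label{alg:main}
\begin{algorithmic}[1]
\Require A solution $x$ of~\eqref{eq:lp} and weights $w$
\Ensure A fair set that is separated in both metrics
\State $T\gets2^{15}$
\State compute a $T$-solution $y$ of reach $28$ \Comment{Lemma~\ref{lem:coarse}}
\While{$T>1$}
  \State for $j=1,2$, pair up nearby copies in each component of $G_j(y)$
  \State keep half of the copies of each group, one from every pair \Comment{Lemma~\ref{lem:pair}}
  \State $T\gets T/2$
\EndWhile
\State \Return $\supp y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:coarse}
From a rational solution of~\eqref{eq:lp}, a $2^{15}$-solution of reach $28$ can be computed in polynomial time.
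\end{lemma}

\begin{lemma}\label{lem:pair}
From a $2T$-solution $y$ of reach $r+2$, a $T$-solution $\hat y$ of reach $r$ can be computed in time polynomial in the input size and $T$.
\end{lemma}

\begin{proof}
The vertices of a connected graph can be split into pairs at most two hops apart, with at most one vertex left over~\cite{CPS73}. To see this, take a deepest leaf of a rooted spanning tree. Pair it with a sibling if it has one, and with its parent otherwise. Deleting the pair leaves a tree or nothing, so we can continue.

Let $\mathcal Z_j$ consist of the pairs obtained in this way from all components of $G_j(y)$. Each pair of $\mathcal Z_1$ lies within a group. Form the selection network with the copies as ground set, give every copy the value $1/2$, and apply Lemma~\ref{lem:flow}. The result keeps exactly one copy from every pair of either family, exactly $Tk_i$ copies from group $i$, and weight at least $w\cdot y/2$. It is therefore a $T$-solution $\hat y$.

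Fix a kept copy, and let $A$ be the set of copies within $r$ hops of it in $G_j(\hat y)$. The set $A$ lies in one component of $G_j(y)$, so at least $|A|-1$ of its members have partners in $\mathcal Z_j$. These partners are distinct, were not kept, and lie within $r+2$ hops of the fixed copy in $G_j(y)$. Hence $2|A|-1\le2T$, and $|A|\le T$ by integrality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Lemma~\ref{lem:coarse} and thirteen applications of Lemma~\ref{lem:pair} give a $4$-solution of reach $2$. Every component of its two graphs has at most four copies, since a larger component would contain a tree on five vertices, and such a tree has radius at most $2$. This $4$-solution therefore has every reach, in particular reach $5$. Two more applications of Lemma~\ref{lem:pair} give a $1$-solution of reach $1$.
\end{proof}

% ----------------------------- General m --------------------------

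\section{168-Approximation for any Number of Groups}\label{sec:general}

It remains to prove Lemma~\ref{lem:coarse}. We first show how to halve a circulation with small local errors, and then apply this to a suitable selection network.

\subsection{Halving a Circulation}

Consider a loopless directed multigraph with $\ell$ arcs and arc weights $w$. An \emph{incidence} is a pair $(v,e)$ in which the node $v$ is an end of the arc $e$. A \emph{row} is a set of incidences at one node. Sums and products over a row are taken over its arcs.

\begin{lemma}\label{lem:split}
Let $y$ be an integral circulation, let $T$ be a positive integer, and let $\lambda\in(0,1/75]$ be rational. We are given a list of rows, each of size at most $T$, such that every incidence lies in at most $T$ of them. In time polynomial in the input size and $T$, one can find a circulation $\hat y$ with $\hat y_e\in\{\lfloor y_e/2\rfloor,\lceil y_e/2\rceil\}$ for all $e$, with $w\cdot\hat y\ge w\cdot y/2$, and with
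\[
\hat y(Q)\le\frac{y(Q)}2+2\lambda|Q|+\frac{\ln T}{\lambda}+23\qquad\text{for every listed row }Q.
\]
\end{lemma}

We maintain a circulation $z$, initially zero, with $w\cdot z\ge0$. It satisfies $z_e=0$ when $y_e$ is even, and $|z_e|\le1$ when $y_e$ is odd. The current candidate for $\hat y$ is $(y+z)/2$. An arc is \emph{floating} if its candidate value is not an integer, that is, if $y_e$ is odd and $|z_e|<1$. A row is \emph{active} if at least $24$ of its arcs are floating.

Let $U$ be the set of incidences that have a floating arc and lie in an active row, and let $N=|U|\le2\ell$. For an active row $Q$, let $a_Q\in\{0,1\}^U$ be the indicator vector of $Q\cap U$. Put $g(s)=1+\lambda s-3\lambda^2s^2$, and define
\[
\varphi_Q=\frac1{2T^2}\prod_{e\in Q}g(z_e),\qquad
M=\sum_{Q\text{ active}}\varphi_Q\,a_Qa_Q^{\top},\qquad
\Phi=\sum_{t\ge0}\1^{\top}M^t\1 .
\]
When $\|M\|<1$, we have $\Phi=\1^\top(I-M)^{-1}\1$.

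For $|s|\le1$, we have $g(s)\ge0.98$, $|g'(s)|\le1.08\lambda$, and $g''(s)=-6\lambda^2$. In particular $-g''g\ge5(g')^2$. Using also $|g(s)-1|\le1.04\lambda$ and $\ln(1+t)\ge t-0.6t^2$ for $|t|\le0.02$, we get
\begin{equation}\label{eq:g}
(\ln g)''\le-6\,(g'/g)^2\qquad\text{and}\qquad\ln g(s)\ge\lambda s-4\lambda^2 .
\end{equation}
Given a direction $h$, primes on $\varphi_Q$, $M$, and $\Phi$ denote derivatives along $z+sh$ at $s=0$, with $U$ and the active rows held fixed.

\begin{lemma}\label{lem:direction}
If $\|M\|<1$ and some row is active, there is a nonzero circulation $h$, supported on the floating arcs, with $w\cdot h=0$ and $\Phi''\le0$.
\end{lemma}

\begin{proof}
We first count the available directions. Since $(y+z)/2$ is a circulation, every node of the graph formed by the floating arcs has degree at least $2$ in that graph. A node with an active row carries at least $24$ incidences of $U$. There are thus at most $N/24$ such nodes, and their degrees sum to at least $N$. The circulations supported on floating arcs therefore form a space of dimension at least
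\begin{equation}\label{eq:dim}
1+\sum_v\Bigl(\frac{\deg v}2-1\Bigr)\ \ge\ 1+\frac N2-\frac N{24}\ =\ 1+\frac N8+\frac N3,
\end{equation}
where $v$ ranges over the nodes of that graph.

For $h$ in this space, define $u\in\mathbb R^U$ by $u_{(v,e)}=h_e\,g'(z_e)/g(z_e)$. This vector depends linearly on $h$. By~\eqref{eq:g}, every active row satisfies
\begin{equation}\label{eq:phi}
\varphi_Q'=\varphi_Q\,(a_Q\cdot u),\qquad
\varphi_Q''\le\varphi_Q\Bigl((a_Q\cdot u)^2-6\sum_{\iota\in Q\cap U}u_\iota^2\Bigr).
\end{equation}
Let $\rho=(I-M)^{-1}\1$, which has positive entries. Differentiating the inverse twice gives
\begin{equation}\label{eq:second}
\Phi''=\rho^\top M''\rho+2\,(M'\rho)^\top(I-M)^{-1}(M'\rho).
\end{equation}
Put $\omega_Q=\varphi_Q(a_Q\cdot\rho)^2>0$ and $H=\sum_{Q\text{ active}}\omega_Q\,a_Qa_Q^\top$. Let $D$ be the diagonal part of $H$, which is positive definite by the definition of $U$. By~\eqref{eq:phi}, the first term of~\eqref{eq:second} is at most $u^\top Hu-6u^\top Du$. We now impose two sets of homogeneous linear equations on $h$.

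First, we require $M'\rho$ to be orthogonal to the eigenvectors of $M$ with eigenvalue greater than $1/3$. Since
\[
24\tr M\le\sum_{Q\text{ active}}\varphi_Q|Q\cap U|^2=\1^\top M\1<N,
\]
this takes fewer than $N/8$ equations. Let $W$ be the matrix with columns $\sqrt{\varphi_Q}\,a_Q$, and let $\xi_Q=\sqrt{\omega_Q}\,(a_Q\cdot u)$. Then $M=WW^\top$, $M'\rho=W\xi$, and $\|\xi\|^2=u^\top Hu$. If $\sigma_i$ are the nonzero singular values of $W$, with orthonormal right singular vectors $\psi_i$, our equations give
\[
(W\xi)^\top(I-M)^{-1}(W\xi)=\sum_{\sigma_i^2\le1/3}\frac{\sigma_i^2}{1-\sigma_i^2}\,(\psi_i\cdot\xi)^2\le\frac12\,u^\top Hu .
\]
Together with~\eqref{eq:second}, this yields $\Phi''\le2\,(u^\top Hu-3u^\top Du)$.

Second, we require $D^{1/2}u$ to be orthogonal to the eigenvectors of $D^{-1/2}HD^{-1/2}$ with eigenvalue greater than $3$. This matrix is positive semidefinite with trace $N$, so fewer than $N/3$ equations suffice. They imply $u^\top Hu\le3u^\top Du$, and hence $\Phi''\le0$.

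With $w\cdot h=0$, there are fewer than $1+N/8+N/3$ equations in all. By~\eqref{eq:dim}, they have a nonzero solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We run a local search with potential $\Psi=\Phi-\|z\|^2$, and maintain the invariant $\Psi\le5\ell$. Initially, the entries in each row of the matrix $M$ sum to at most $T\cdot T/(2T^2)=1/2$. Hence $\|M\|\le1/2$ and $\Psi\le2N\le4\ell$.

\emph{Smoothness.} Suppose that some row is active. The invariant gives $\Phi\le6\ell$. The matrix $M$ is positive semidefinite with nonnegative entries, so it has a nonnegative unit eigenvector for the eigenvalue $\|M\|$. The inner product of this vector with $\1$ is at least $1$. Hence $\Phi\ge\sum_t\|M\|^t$, and $\|M\|\le1-1/(6\ell)$.

We have $|g'|,|g''|\le g$ on $[-1,1]$. Changing each coordinate of $z$ by at most $\eta=1/(12\ell T)$, within $[-1,1]$, thus multiplies each $\varphi_Q$ by at most $e^{1/(12\ell)}$. Throughout this box, with $U$ and the active rows fixed,
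\begin{equation}\label{eq:box}
\|M\|\le1-\frac1{12\ell}.
\end{equation}
Along a direction of maximum norm at most $1$, the $r$th derivative of $\varphi_Q$ has absolute value at most $T^r\varphi_Q$. So the $r$th derivative of $M$ has norm at most $T^r$. The third derivative of $(I-M)^{-1}$ is a sum of $13$ products, each of norm at most $(12\ell)^4T^3$, and its first derivative has norm at most $(12\ell)^2T$. In the box, the first and third derivatives of $\Psi$ along such directions are therefore bounded in absolute value by $K=3(12\ell)^5T^3$. Let $\delta=1/(2K)$, and note that $2\delta\le\eta$.

\emph{One step.} While some row is active, we do the following.
\begin{enumerate}
\item Find $h$ as in Lemma~\ref{lem:direction}. This asks for a nonzero vector of a rational subspace on which a rational quadratic form is nonpositive, which symmetric Gaussian elimination provides. Scale $h$ so that $\|h\|_\infty=1$, and choose its sign so that $\Psi'\le0$.
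\item Replace $z$ by $z+sh$, where $s\le\delta$ is as large as possible subject to $\|z+sh\|_\infty\le1$. Since $\Psi''\le-2$, the potential changes by at most $-s^2+Ks^3/6\le-s^2/2$.
\item Round $z$ to multiples of $\delta^3/2=1/(16K^3)$ by applying Lemma~\ref{lem:flow} to $16K^3z$. This keeps the bit length polynomial, leaves integral coordinates unchanged, and preserves $\|z\|_\infty\le1$ and $w\cdot z\ge0$. It stays in the box and raises $\Psi$ by at most $K\delta^3/2=\delta^2/4$.
\item Update $U$ and the active rows. Both can only shrink. As all terms of $M$ are entrywise nonnegative, $\Phi$ does not increase.
\end{enumerate}
If $s=\delta$, the step lowers $\Psi$ by at least $\delta^2/4$. Otherwise it raises $\Psi$ by less than $1$, and some arc stops floating for good, which happens at most $\ell$ times. The invariant is thus maintained. Since $\Psi\ge-\ell$, there are $O(\ell K^2)$ steps. When no row is active, we obtain $\hat y$ by applying Lemma~\ref{lem:flow} to $(y+z)/2$.

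\emph{The error.} Consider a row $Q$ in the step in which it becomes inactive, just before the update. By~\eqref{eq:box}, $24\varphi_Q\le\|M\|<1$, so $\prod_{e\in Q}g(z_e)\le T^2$. By~\eqref{eq:g},
\[
z(Q)\le4\lambda|Q|+\frac{2\ln T}\lambda .
\]
A row that is never active satisfies this bound at the start. From that moment on, at most $23$ arcs of $Q$ change their candidate values, each by less than $1$ in total. This gives the stated bound on $\hat y(Q)$.
\end{proof}

\subsection{Reaching Constant Multiplicity}

Fix a solution $x$ of~\eqref{eq:lp}. A \emph{$j$-ball} is a set $B=B_j(p,28)$. It is \emph{heavy} if $x(B)>1/2$, and \emph{light} otherwise.

\begin{lemma}\label{lem:zones}
For each $j\in\{1,2\}$, one can compute a family $\mathcal Z_j$ of pairwise disjoint sets, called \emph{zones}, with the following properties. Every zone $Z$ has $x(Z)\le1$, every heavy $j$-ball lies in a zone, and every $j$-ball meets at most one zone. Each zone of $\mathcal Z_1$ lies within a group.
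\end{lemma}

\begin{proof}
Any $j$-ball that meets $B_j(p,28)$ is contained in $B_j(p,84)$, which has mass at most $1$. Thus two heavy $j$-balls that meet a common $j$-ball must intersect. In particular, intersection is an equivalence relation on the heavy $j$-balls. Let the zones be the unions of its classes.

The zones are disjoint, and by the same observation no $j$-ball meets two of them. If $B_j(p,28)$ is any ball of a class, the zone of that class lies in $B_j(p,84)$. So the zone has mass at most $1$, and for $j=1$ it lies in the group of $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
We work in the selection network of $\mathcal Z_1$ and $\mathcal Z_2$. For decreasing powers of two $T\ge2^{15}$, we construct a $T$-solution $y$ and a number $\eps_T\le1/2$ such that
\begin{enumerate}
\item[(a)] $y(Z)\le T$ for every zone $Z$, and
\item[(b)] $y(B)\le(1/2+\eps_T)\,T$ for every light ball $B$ centered in $\supp y$.
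\end{enumerate}
Here heavy and light always refer to $x$. Since heavy balls lie in zones, (a) and (b) imply
\begin{equation}\label{eq:load}
y(B_j(p,28))\le T\qquad\text{for all }p\in\supp y\text{ and }j\in\{1,2\}.
\end{equation}

Start with the smallest power of two $T\ge\max\{2^{15},20n\}$, and apply Lemma~\ref{lem:flow} to $Tx$. This gives a $T$-solution satisfying (a). Each point gains less than $1$, so (b) holds with $\eps_T=1/20$.

Now let $T\ge2^{16}$. For each $j$ and each $p\in\supp y$ whose ball $B=B_j(p,28)$ is light, split $B\cap\supp y$ into the points inside the zone of $\mathcal Z_j$ that $B$ meets, if any, and the remaining points. For $j=1$, the arcs of the first part leave that zone, and those of the second part leave the group of $p$. For $j=2$, the arcs of the first part enter the zone, and those of the second part enter the sink. Each nonempty part is therefore a row, at the tails of its arcs if $j=1$ and at their heads if $j=2$.

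By~\eqref{eq:load}, the two parts have at most $T$ arcs together. A point $q\in\supp y$ lies in the $j$-ball around $p$ only if $p\in B_j(q,28)$. By~\eqref{eq:load} again, this holds for at most $T$ centers $p\in\supp y$. So every incidence lies in at most $T$ rows.

Apply Lemma~\ref{lem:split} with $\lambda=1/\lceil\sqrt{T/\ln T}\,\rceil\le1/77$. Since $T$ is even, the result $\hat y$ is a $(T/2)$-solution satisfying (a), and $\supp\hat y\subseteq\supp y$. Adding the bounds for the parts of a light ball $B$ centered in $\supp y$ gives
\[
\hat y(B)-\frac{y(B)}2\ \le\ 2\lambda T+\frac{2\ln T}\lambda+46\ \le\ 4\sqrt{T\ln T}+2\ln T+46\ \le\ 4.5\sqrt{T\ln T}.
\]
Hence (b) holds with $\eps_{T/2}=\eps_T+9\sqrt{(\ln T)/T}$. This increment is less than $0.118$ at $T=2^{16}$. Each doubling of $T$ multiplies it by at most $\sqrt{17/32}<0.73$. Thus, throughout,
\[
\eps_T\le\frac1{20}+\frac{0.118}{1-0.73}<\frac12 .
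\]

We stop at $T=2^{15}$. Copies within $28$ hops of each other in $G_j(y)$ are at $d_j$-distance less than $28$, so~\eqref{eq:load} shows that $y$ has reach $28$. The initial value of $T$ is $O(n)$, so the running time is polynomial.
\end{proof}

This completes the proofs of Theorems~\ref{thm:round} and~\ref{thm:main}.

% ----------------------------- Two Groups --------------------------

\section{A Sharper Bound for Two Groups}\label{sec:two}

For two groups, a greedy step removes the interaction between the scales. What remains can be handed to the following result.

\begin{lemma}[Ansari et al.~{\cite[Theorem~2]{AABMZ26}}]\label{lem:source}
In any finite metric space with two groups, one can find in polynomial time a fair set $S$ such that $\div(S)$ is at least half the largest diversity of a fair set.
\end{lemma}

Call the groups red and blue. Fix $a$ and $b$ as in Theorem~\ref{thm:two}, and let $S^*$ be a fair $(\alpha,\beta)$-separated set. Two points \emph{conflict} if they have the same color and distance less than $b$, or different colors and distance less than $a$. In particular, each point conflicts with itself. Given the selected set $P$, let $A$ be the set of \emph{available} points, those that conflict with no point of $P$.

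\begin{algorithm}[t]
\caption{\sc Two Groups, Two Scales}\label{alg:two}
\begin{algorithmic}[1]
\Require Targets $a,b>0$ with $a\le\alpha$ and $a+b\le\beta/2$
\Ensure A fair $(a,b)$-separated set
\State $P\gets\emptyset$
\While{neither quota is filled and some red $p\in A$, blue $q\in A$ have $a\le d(p,q)<a+b$}
  \State $P\gets P\cup\{p,q\}$
\EndWhile
\If{some quota is filled}
  \State fill the other quota by adding available points one at a time
\Else
  \State let $d'$ be the hop distance in the conflict graph on $A$, truncated at $3$
  \State apply Lemma~\ref{lem:source} to $(A,d')$ with the remaining quotas, and add the result to $P$
\EndIf
\State \Return $P$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Throughout the loop of Algorithm~\ref{alg:two}, $P$ is $(a,b)$-separated, and $|P_i|+|A\cap S^*_i|\ge k_i$ for both colors $i$.
\end{lemma}

\begin{proof}
The points $p$ and $q$ are available and do not conflict, so $P$ stays separated. Suppose that two red points of $S^*$ each conflict with $p$ or $q$. Their distance is less than $2b$ if both conflict with $p$, less than $2a$ if both conflict with $q$, and less than $b+(a+b)+a$ otherwise. All three bounds are at most $\beta$, a contradiction. The same holds for blue. An iteration thus adds one point of each color to $P$, and removes at most one of each color from $A\cap S^*$.
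\end{proof}

\begin{lemma}\label{lem:packing}
If the loop ends with neither quota filled, every available point conflicts with at most one point of $A\cap S^*$.
\end{lemma}

\begin{proof}
A point cannot conflict with two points of $S^*$ of equal color, since $2a,2b\le\beta$. Suppose that it conflicts with a red point $p$ and a blue point $q$ of $A\cap S^*$. Then $d(p,q)<a+b$. Also $d(p,q)\ge\alpha\ge a$. So the loop would have continued.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If some quota is filled when the loop ends, each further point conflicts with at most one point of $S^*$ of its own color. By Lemma~\ref{lem:greedy}, we can then fill the other quota.

Otherwise, $A\cap S^*$ contains enough points for the remaining quotas by Lemma~\ref{lem:greedy}, and they are pairwise at $d'$-distance $3$ by Lemma~\ref{lem:packing}. Lemma~\ref{lem:source} returns points at pairwise $d'$-distance at least $3/2$, so no two of them conflict. In both cases the output is fair and $(a,b)$-separated.

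Finally, for $c=2+2\alpha/\beta$, the values $a=\alpha/c$ and $b=\beta/c$ satisfy $a+b=\beta/2$.
\end{proof}

Lemma~\ref{lem:source} alone gives the factor $2\beta/\alpha$. The better of the two algorithms has factor at most $1+\sqrt5<3.24$ for all $\alpha\le\beta$, and its factor tends to $2$ at both ends of this range.

% ----------------------------- Hardness --------------------------

\section{Lower Bounds}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) For $\alpha\le\beta$, the bound $2$ already holds for one group~\cite{RRT94}. Let $\alpha>\beta$. We reduce from the following problem, which contains \textsc{3-Partition} and is NP-hard~\cite{GJ79}: given positive integers $s_1,\dots,s_t$ in unary with sum $m\sigma$, decide whether they can be split into $m$ parts of sum $\sigma$.

For every item $j\in[t]$ and group $i\in[m]$, create $s_j$ points. Two points of the same item are at distance $\beta$ if they are in the same group, and $\beta/2$ otherwise. Points of different items are at distance $\alpha$. This is a metric. Set every quota to $\sigma$.

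Given a valid split, let group $i$ take all its points in the items of part $i$. The result is fair and $(\alpha,\beta)$-separated. Conversely, consider a fair $(\alpha/c,\beta/c)$-separated set with $c<2\alpha/\beta$. Since $\alpha/c>\beta/2$, no item is used by two groups. Each group uses items of total size at least $\sigma$, and the sizes sum to $m\sigma$, so these items form a valid split.

(ii) Fix an integer $L>1$ and a \textsc{3-Sat} formula. For each variable, create a group of two points labeled by its two literals. For each clause, create a group with one point labeled by each of its literals. Distinct points are at distance $1$ if they have the same label, and $L$ otherwise. All quotas are $1$. Set $\alpha_{ij}=1$ if both groups are clauses, and $\alpha_{ij}=L$ otherwise.

Given a satisfying assignment, choose the false literal of each variable and a true literal of each clause. This meets all thresholds. Conversely, suppose that a fair set meets all thresholds within a factor $c<L$. Then no chosen clause point shares its label with a chosen variable point. Making the literals of the chosen variable points false therefore satisfies the formula. As $L$ is arbitrary, no constant factor is achievable.
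\end{proof}

% ----------------------------- Conclusion --------------------------

\section{Conclusion}

We treated separation within groups and separation between groups as independent goals under exact quotas. When the within-group thresholds are the larger ones, both goals can be met up to an absolute constant for any number of groups. In the opposite order, a loss proportional to the ratio of the scales is unavoidable unless $\mathrm P=\mathrm{NP}$.

We have not determined the best constant. For $\alpha\le\beta$ it lies between $2$ and $168$, and our general algorithm is not meant to be practical. Rounding the ball program cannot give a factor below $4$, even at one scale~\cite{MTW26}. It would be interesting to know whether $4$ is attainable at two scales, and whether two groups admit the factor $2$ for every ratio $\alpha/\beta\le1$.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI model.

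% ----------------------------- Bibliography --------------------------

\end{document}
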